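# THE PHASE TRANSITION IN LEARNING FROM SYNTHETIC DATA FOR ARBITRARY STUDENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher fits a $d$-dimensional Gaussian to $N_0$ real samples by maximum likelihood, and a student sees only $N_1$ samples drawn from the teacher. Recent work shows that a scalar multiple of the maximum likelihood estimator (MLE) overtakes the teacher in Kullback–Leibler (KL) divergence at $N_1\approx N_0^2/d$. We locate the transition when every student is allowed. We give the optimal student and its exact finite-sample risk. It strictly improves on the best scalar multiple for all $d\ge2$, and in high dimension it moves the boundary to $\frac34N_0^2/d$. Non-Gaussian outputs cannot lower the constant $\frac34$. If the true covariance has condition number at most $\kappa$, the sharp constant becomes $\frac34\ln^2\kappa/(\pi^2+\ln^2\kappa)$. Finally, we prove a quadratic law, with its sharp constant, for every regular exponential family on a bounded convex parameter region. For lattice-valued data the constant falls strictly below the formula for continuous data, because the student can partly decode the teacher's counts.

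## 1 INTRODUCTION

Training on generated data can degrade a model (Shumailov et al., 2024), yet students sometimes surpass their supervisors (Burns et al., 2024). Anonymous (2027) study both effects in a simple pipeline. A teacher $p_{\theta_0}$ is fitted by maximum likelihood to a sample $X_0$ of size $N_0$ from $p_*=\mathcal N(0,\Sigma_*)$. A student $p_{\theta_1}$ is fitted to a sample $X_1$ of size $N_1$ from $p_{\theta_0}$. The two are compared through

$$\Delta:=\mathsf{KL}(p_*\|p_{\theta_1})-\mathsf{KL}(p_*\|p_{\theta_0}).$$

Their main theorem finds the budget $h_d(N_0)\approx N_0^2/(d+1)$ at which the best scalar multiple of the MLE reaches $\mathbb E\Delta=0$. Its necessary condition covers one family of students in one model. The boundary could therefore be a property of that family, of ill-conditioned covariances, or of Gaussian data.

> **Research Question.** How many synthetic samples are needed before *some* student, of any form, beats the teacher at every admissible truth?

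We answer it in three settings.

1. **All students.** Theorem 1 gives the exact optimal gap for all $d$ and all $N_0,N_1\ge d+2$, for Gaussian outputs and for arbitrary output distributions.
2. **Bounded condition number.** Theorem 2 gives the sharp high-dimensional boundary as a function of $\kappa$, attained by an explicit spectral student.
3. **All regular exponential families.** Theorem 3 shows that the boundary is $(c_*+o(1))N_0^2$ and identifies $c_*$.

**Relation to prior work.** The closest result is Theorem 1 of Anonymous (2027). Our triangular student adapts the construction of James & Stein (1961) to two sampling stages, and its optimality uses the Hunt–Stein method (Kiefer, 1957). The link between second-order minimax risk and principal eigenvalues is due to Levit (1980; 1982; 1985) and Bickel (1981), for directly observed data. Our contributions are the exact two-stage solution, the condition-number law in growing dimension, and the sharp cost of the synthetic stage, including its lattice effect.

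**Outline.** §2 states the results, §3 applies them to chains, and §4 concludes. §A gives further attributions, and §§B–E contain the proofs.

## 2 PHASE TRANSITION FOR ARBITRARY STUDENTS

A student that always outputs one fixed distribution wins whenever that distribution is the truth. A meaningful comparison must therefore range over a set of truths.

> **Definition 1** (Optimal gap and boundary). A *student* is any measurable, possibly randomized map from $X_1$ to the hypothesis class. It may depend on $N_0$, $N_1$ and the set $\mathcal D$ of admissible truths. Put
> $$\mathcal G_{\mathcal D}(N_0,N_1):=\inf_{\text{students}}\ \sup_{p_*\in\mathcal D}\mathbb E\Delta,\qquad N^*_{\mathcal D}(N_0):=\min\{N_1:\mathcal G_{\mathcal D}(N_0,N_1)<0\}.$$

If $\mathcal G_{\mathcal D}<0$, one student wins at every truth. If $\mathcal G_{\mathcal D}>0$, every student loses at some truth. Since samples can be discarded, $\mathcal G_{\mathcal D}$ is nonincreasing in $N_1$.

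### 2.1 Exact phases in the Gaussian setting

> **Assumption 1** (Gaussian pipeline). The truth is $\mathcal N(0,\Sigma_*)$, the hypothesis class is $\{\mathcal N(0,\Sigma):\Sigma\in\mathbb S^d_{++}\}$, and the teacher's covariance is $\Sigma_0=X_0X_0^\top/N_0$.

We write $\mathcal G,N^*$ when $\mathcal D=\mathbb S^d_{++}$. We write $\mathcal G^{\rm all},N^{\rm all}$ when, in addition, the student may output any distribution on $\mathbb R^d$.

Let $S=X_1X_1^\top/N_1=TT^\top$ be the lower Cholesky factorization. With $\psi$ the digamma function, set

$$\beta^*(i):=\frac{N_0N_1}{(N_0-i-1)(N_1-i-1)},\qquad \beta_i:=i\beta^*(i)-(i-1)\beta^*(i-1),$$

$$\Psi_N:=\sum_{i=1}^d\Big[\psi\Big(\frac{N+1-i}2\Big)+\ln\frac2N\Big].$$

Anonymous (2027) show that the best scalar student is $\beta^*(d)S$, with expected gap

$$\mathcal G^{\rm scalar}=\frac12\Big[d\ln\beta^*(d)+\Psi_{N_1}-\frac{d(d+1)}{N_0-d-1}\Big].$$

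Let $U_0,U_1,Z$ be independent, where $Z\sim\mathcal N(0,I)$ and $U_j$ is the Cholesky factor of a Wishart matrix $\mathcal W_d(I,N_j)/N_j$. Put $Y:=U_1^{-1}U_0^{-1}Z$, and let $\mathsf h$ denote differential entropy.

**Theorem 1** (All students). *Under Assumption 1, let $N_0,N_1\ge d+2$.*

1. ***Optimal Gaussian student.*** *We have*
$$\mathcal G=\frac12\Big[\sum_{i=1}^d\ln\beta_i+\Psi_{N_1}-\frac{d(d+1)}{N_0-d-1}\Big].\tag{1}$$
*The student $T\operatorname{diag}(\beta_1,\dots,\beta_d)T^\top$ has this expected gap at every $\Sigma_*$.*
2. ***Scalar students are suboptimal.*** *We have*
$$\mathcal G^{\rm scalar}-\mathcal G=\frac d2\ln\frac{\frac1d\sum_i\beta_i}{(\prod_i\beta_i)^{1/d}},$$
*which is strictly positive for $d\ge2$.*
3. ***Optimal unrestricted student.*** *We have*
$$\mathcal G^{\rm all}=\mathsf h(Y)-\mathsf h(Z)+\frac12\Big[\Psi_{N_1}-\frac{d(d+1)}{N_0-d-1}\Big].\tag{2}$$
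*The student that generates $TY'$, with $Y'$ a fresh copy of $Y$, has this expected gap at every $\Sigma_*$.*

**Corollary 1** (Location of the boundary). *There is an absolute constant $C_0$ such that, for all $d\ge1$ and $N_0\ge C_0d$,*

$$N^*=\frac{3N_0^2}{4d+2}\Big(1+O\Big(\frac d{N_0}\Big)\Big),\qquad N^{\rm all}=\frac{3(d+1)N_0^2}{4d^2+9d+8}\Big(1+O\Big(\frac d{N_0}\Big)\Big),$$

*with absolute implied constants.*

**Remarks.** The order $N_0^2/d$ is necessary for every student, but $h_d$ is not the true boundary. Both $N^*/h_d$ and $N^{\rm all}/h_d$ tend to $3/4$ as $d$ and $N_0/d$ grow. Non-Gaussian outputs help in low dimension: for $d=1$ they reduce the boundary from about $N_0^2/2$ to about $2N_0^2/7$. The proofs are in §§B–C.

### 2.2 Bounded condition number

The worst case in Theorem 1 ranges over arbitrarily ill-conditioned matrices. The next result shows that excluding them changes only the constant.

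**Theorem 2** (Condition-number law). *Under Assumption 1, fix $\kappa>1$ and let $\mathcal D$ be any set with*

$$\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}\subseteq\mathcal D\subseteq\{\Sigma:\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)\}.$$

*Let $d\to\infty$ and $N_0/d\to\infty$, at arbitrary rates. If $N_1d/N_0^2\to c\in(0,\infty)$, then*

$$\frac{N_0^2}{d^3}\,\mathcal G_{\mathcal D}\longrightarrow\frac1{4c}-\frac13\Big(1+\frac{\pi^2}{\ln^2\kappa}\Big).$$

*Consequently,*

$$N^*_{\mathcal D}\sim\frac34\cdot\frac{\ln^2\kappa}{\pi^2+\ln^2\kappa}\cdot\frac{N_0^2}d.$$

**Remarks.** For $\kappa=10$, the optimal student asymptotically needs about 26% of the budget $h_d(N_0)$. As $\kappa\to\infty$, the constant returns to that of Corollary 1. The student, given in (12), keeps the eigenvectors of $S$ and changes only its eigenvalues. The proof is in §D.

### 2.3 Beyond Gaussian models

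> **Assumption 2** (Exponential-family pipeline). The hypothesis class is a minimal exponential family $p_\theta(x)=\exp(\theta\cdot t(x)-A(\theta))$ with open natural parameter space $\Theta\subseteq\mathbb R^p$. Write $\mu=\nabla A$ and $F=\nabla^2A$. The truth lies in a nonempty, bounded, open, convex set $\mathcal D$, and $K\subset\Theta$ is a compact convex neighborhood of $\overline{\mathcal D}$. The teacher $\theta_0\in\Theta$ equals the MLE whenever the average $\bar t_0$ of $t$ over $X_0$ lies in $\mu(K)$. Finally, $\sup_{\theta\in\mathcal D}\mathbb E[\mathsf{KL}(p_\theta\|p_{\theta_0})^2]=O(1)$ as $N_0\to\infty$.

The MLE constrained to $K$ always qualifies, as does the teacher of Assumption 1. Some safeguard is needed, since the plain Bernoulli MLE has infinite KL risk.

Let $\mathbb H$ be the closed subgroup of $\mathbb R^p$ generated by differences of support points of $t$. Write $|y|_M^2=y^\top My$. For $c>0$ and $\xi\sim\mathcal N(0,F(\theta)/c)$, define

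$$v_c(\theta):=\mathbb E\big|\xi-\mathbb E[\xi\mid\xi\bmod\mathbb H]\big|^2_{F(\theta)^{-1}}.$$

With $u$ ranging over functions in $C_c^\infty(\mathcal D)$ satisfying $\int u^2d\theta=1$, put

$$\Lambda(c):=\sup_u\int\Big(\tfrac12v_cu^2-2|\nabla u|^2_{F^{-1}}\Big)d\theta,\qquad\lambda_{\mathcal D}:=\inf_u\int|\nabla u|^2_{F^{-1}}\,d\theta>0.$$

**Theorem 3** (Quadratic law for exponential families). *Under Assumption 2, let $N_0\to\infty$.*

1. ***Limiting gap.*** *For every $c>0$, $\ N_0^2\,\mathcal G_{\mathcal D}(N_0,\lceil cN_0^2\rceil)\to\Lambda(c)$.*
2. ***Sharp transition.*** *The function $\Lambda$ is strictly decreasing and has a unique zero $c_*\in(0,\infty)$. Moreover, $N^*_{\mathcal D}\sim c_*N_0^2$.*
3. ***Lattice effect.*** *If $\mathbb H=\mathbb R^p$, then $c_*=p/(4\lambda_{\mathcal D})$. Otherwise, $c_*<p/(4\lambda_{\mathcal D})$.*

**Remarks.** Gaussian, gamma and Dirichlet models have $\mathbb H=\mathbb R^p$. For example, $\mathcal N(\theta,1)$ with $|\theta|<r$ has $c_*=r^2/\pi^2$.

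For Bernoulli, Poisson, categorical and Ising models, $\mathbb H$ is a lattice. The teacher's mean parameter then lies on a grid with spacing of order $1/N_0$. At the transition, the synthetic noise $N_1^{-1/2}$ has the same order, so the student can use the grid to remove part of it. The proof is in §E.

## 3 NO FREE BOOTSTRAPPING FOR ANY CHAIN

The lower bounds allow randomized students, so they also apply to repeated training.

**Corollary 2.** *Consider a finite chain in which the first student receives $N_1$ samples from the teacher, and each later student receives samples from earlier students. Allow arbitrary estimators and arbitrary later sample sizes. If the last output lies in the hypothesis class, its worst-case expected gap to the teacher is at least $\mathcal G_{\mathcal D}(N_0,N_1)$. In Theorem 1, the bound for unrestricted outputs is $\mathcal G^{\rm all}$.*

*Proof.* Given $X_1$, the rest of the chain can be simulated with independent randomness. Its last output is therefore a student in the sense of Definition 1. ∎

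**Remarks.** Anonymous (2027, Theorem 4) show that lengthening a chain of scaled MLEs does not help. Corollary 2 shows that no choice of intermediate estimators improves on the optimal single student.

## 4 CONCLUSIONS

The quadratic cost of beating a maximum likelihood teacher holds for arbitrary students, for well-conditioned covariances, and throughout regular exponential families. In each case we determined the sharp constant. Our results concern the expected gap. Theorems 2 and 3 are asymptotic and keep the student within the model, and Theorem 3 holds the dimension fixed.

## A RELATED WORKS

**Students and synthetic data.** Wu et al. (2026), Lecoiu et al. (2026) and Dang et al. (2026) analyze improvement over a teacher in supervised regression. Klein & Sinha (2015) develop likelihood inference from samples of a fitted Gaussian, a scheme known as plug-in sampling.

**Invariant prediction and shrinkage.** The density (5) below is the classical right-Haar predictive density for real data (see Eaton, 2008; Bolik & Hofmann, 2024). Theorem 1(3) is its two-stage counterpart. Ledoit & Wolf (2018) and Donoho & Feldman (2022) study optimal eigenvalue shrinkage for directly observed data.

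**Borrowed techniques.** Correcting an estimator along the logarithmic gradient of a positive eigenfunction is Levit's method. The cotangent calculation in §D is the one behind Sutherland's (1971) ground state, and our prior is a circular Jacobi ensemble in the log-eigenvalues. Lemma 4 is a form of the Choquet–Deny (1960) theorem, proved by the familiar Hewitt–Savage argument. The last step of §E uses Le Cam's local asymptotic normality.

In all proofs, $n=N_0$ and $m=N_1$.

## B PROOF OF THEOREM 1

Let $\mathbb T$ be the group of lower triangular matrices with positive diagonal, and write $\Sigma_*=T_*T_*^\top$ with $T_*\in\mathbb T$. The two sampling stages give

$$T=T_*U,\qquad U:=U_0U_1.$$

Given $T$, the law of $X_1$ does not depend on $(\Sigma_*,\Sigma_0)$. Every student is thus a randomized function of $T$.

We use standard Wishart facts (Muirhead, 1982, §3.2). The entries of $\sqrt{N_j}U_j$ are independent, standard normal below the diagonal, and $\chi_{N_j+1-i}$ in diagonal position $i$. Hence $\mathbb E\ln\det U_j=\Psi_{N_j}/2$. For a fixed vector $y$ with first $i$ coordinates $y_{\le i}$,

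$$|(U_j^{-1}y)_{\le i}|^2\overset d=|y_{\le i}|^2\,N_j/\chi^2_{N_j+1-i}.\tag{3}$$

In particular, the teacher's risk is the constant $\frac12[\Psi_n+d(d+1)/(n-d-1)]$.

**Step 1 (equivariant students).** Any output can be written as the image of a distribution $Q(T)$ under $y\mapsto Ty$. By invariance of KL, its loss is $\mathcal L(U,Q(T))$, where

$$\mathcal L(U,Q):=\mathsf{KL}\big(\mathcal N(0,U^{-1}U^{-\top})\,\|\,Q\big).$$

First let $Q$ be constant. Among centered Gaussians, $\mathbb E\mathcal L(U,Q)$ is minimized at covariance $M=\mathbb EYY^\top$. The minimum is $\frac12[\ln\det M+\Psi_n+\Psi_m]$. Among all distributions, it is minimized at the law of $Y$. That minimum is the mutual information

$$\mathsf I(U;Y)=\mathsf h(Y)-\mathsf h(Z)+\tfrac12(\Psi_n+\Psi_m).$$

Conjugation by a diagonal sign matrix preserves the law of $U$, so $M$ is diagonal. Applying (3) twice gives $\mathbb E|Y_{\le i}|^2=i\beta^*(i)$, so $M_{ii}=\beta_i$. Subtracting the teacher's risk shows that the stated students attain (1) and (2).

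**Step 2 (all students).** Let $\nu$ be right Haar measure on $\mathbb T$. This group is solvable, hence amenable. So for every compact $E\subset\mathbb T$ and $\varepsilon>0$, there is a compact $W$ with $\nu(W)>0$ and $\nu(WE^{-1})\le(1+\varepsilon)\nu(W)$ (Emerson & Greenleaf, 1967).

If $U\in E$, then $WE^{-1}U\supseteq W$. Right invariance and $\mathcal L\ge0$ give

$$\int_{WE^{-1}}\mathbb E\mathcal L(U,Q(T_*U))\,\nu(dT_*)\ge\int_W\mathbb E[\mathbf 1_{U\in E}\mathcal L(U,Q(T))]\,\nu(dT).$$

Thus the worst-case risk is at least

$$(1+\varepsilon)^{-1}\,\mathbb P(U\in E)\,\inf_Q\mathbb E[\mathcal L(U,Q)\mid U\in E].$$

For a randomized student, average the integral inequality over its seed to reach the same bound.

Let $\varepsilon\downarrow0$ and $E\uparrow\mathbb T$. For Gaussian $Q$, the infimum is

$$\tfrac12\ln\det\mathbb E[YY^\top\mid U\in E]+\mathbb E[\ln\det U\mid U\in E],$$

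which converges to the value in Step 1. For unrestricted $Q$, it is the mutual information of $(U,Y)$ given $U\in E$. By lower semicontinuity, its lower limit is at least $\mathsf I(U;Y)$. This proves statements 1 and 3.

**Step 3 (strict improvement).** Put $a_i=n(n-1)/((n-i)(n-i-1))$. Substitution gives

$$(m-i-1)\beta_i=ma_i+(i-1)\beta^*(i-1).\tag{4}$$

Hence $\beta_i$ is strictly increasing in $i$. Since $\sum_i\beta_i=d\beta^*(d)$, statement 2 follows from the strict inequality of arithmetic and geometric means. ∎

## C PROOF OF COROLLARY 1

Assume $m\ge n\ge C_0d$, and write $\epsilon=d/n$.

**Step 1 (Gaussian outputs).** We have $a_i-1=\frac{2i}n(1+O(\epsilon))$ and $\sum_i(a_i-1)=\frac{d(d+1)}{n-d-1}$. By (4), $\ln(\beta_i/a_i)=\frac{2i}m(1+O(\epsilon))$. The expansion

$$\psi\big(\tfrac{x+1}2\big)=\ln\tfrac x2+\tfrac1{6x^2}+O(x^{-4})$$

gives $\Psi_m=-\frac{d(d+1)}{2m}(1+O(\epsilon))$. Therefore

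$$\begin{aligned}\mathcal G&=\frac12\sum_i\ln\frac{\beta_i}{a_i}+\frac12\Psi_m+\frac12\sum_i(\ln a_i-a_i+1)\\&=\frac{d(d+1)}{4m}(1+O(\epsilon))-\frac{d(d+1)(2d+1)}{6n^2}(1+O(\epsilon)).\end{aligned}$$

**Step 2 (entropy after one stage).** Let $f_n$ be the density of $V=U_0^{-1}Z$. Solving the triangular system shows that, given $V_{<i}$, the coordinate $V_i$ is distributed as $(n+|V_{<i}|^2)^{1/2}\mathcal N(0,1)/\chi_{n+1-i}$. Multiplying these Student-$t$ densities yields

$$-\ln f_n(y)=k_n+\sum_{i=1}^d\omega_{n,i}\ln\big(1+|y_{\le i}|^2/n\big).\tag{5}$$

Here $\omega_{n,i}=1$ for $i<d$, $\ \omega_{n,d}=(n-d+2)/2$, and

$$k_n=\frac d2\ln(n\pi)-\ln\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac{n+1-d}2)}=\frac d2\ln2\pi+\frac{d^2}{4n}+\frac{d^3-d}{12n^2}+O\Big(\frac{d^4}{n^3}\Big).$$

By (3), $B_{n,i}:=|V_{\le i}|^2/(n+|V_{\le i}|^2)$ has law $\mathrm{Beta}(\frac i2,\frac{n+1-i}2)$. The $i$th logarithm in (5) therefore has mean

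$$\psi\big(\tfrac{n+1}2\big)-\psi\big(\tfrac{n+1-i}2\big)=\frac in+\frac{i^2}{2n^2}+\frac{i^3-i}{3n^3}+O\Big(\frac{i^4}{n^4}\Big).$$

Summing gives

$$\mathsf h(V)-\mathsf h(Z)=\frac{d(d+1)}{2n}+\frac{2d^3+3d^2-2d}{12n^2}+O\Big(\frac{d^4}{n^3}\Big).\tag{6}$$

**Step 3 (entropy added by the second stage).** We claim that

$$\mathsf h(Y)-\mathsf h(V)=\frac{d(d+1)}{2m}(1+O(\epsilon)).\tag{7}$$

For the upper bound, use $\mathsf h(Y)\le-\mathbb E\ln f_n(Y)$, concavity of the logarithm, and (3). Since $\sum_i\omega_{n,i}\mathbb EB_{n,i}=d/2$,

$$\mathsf h(Y)-\mathsf h(V)\le\sum_i\omega_{n,i}\frac{i+1}{m-i-1}\mathbb EB_{n,i}\le\frac{d(d+1)}{2(m-d-1)}.$$

For the lower bound, let $\varphi$ be the density of $Z$ and put $V'=U_1^{-1}Z$, which has density $f_m$. For each $y$, the function $\varphi(U_1y)\det U_1/f_m(y)$ is a probability density relative to the law of $U_1$. Comparing it with the true posterior of $U_1$ given $Y$, nonnegativity of KL gives

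$$\mathsf I(U_1;Y)\ge\mathbb E\ln\frac{\varphi(V)\det U_1}{f_m(Y)}.$$

Also $\mathsf I(U_1;Y)=\mathsf h(Y)-\mathsf h(V)+\mathbb E\ln\det U_1$. By (3), $|Y_{\le i}|^2\overset d=\rho_i|V'_{\le i}|^2$, where $\rho_i=n/\chi^2_{n+1-i}$ is independent of $V'$. Using (5) with $m$ in place of $n$, we obtain

$$\mathsf h(Y)-\mathsf h(V)\ge\mathsf h(V')-\mathsf h(Z)-\frac d2\mathbb E(\rho_d-1)+\sum_i\omega_{m,i}\mathbb E\ln\big(1+(\rho_i-1)B_{m,i}\big).$$

For $i<d$, the summand is at least $\mathbb EB_{m,i}\,\mathbb E\ln\rho_i\ge0$. For $i=d$, use

$$\ln(1+(\rho-1)B)\ge(\rho-1)B-(\rho-1)^2\frac{B^2}{1-B}.$$

Both $\mathbb E(\rho_d-1)$ and $\mathbb E(\rho_d-1)^2$ are $O(\epsilon)$. Moreover,

$$\omega_{m,d}\mathbb EB_{m,d}=\frac d2-\frac{d(d-1)}{2(m+1)},\qquad\mathbb E\frac{B_{m,d}^2}{1-B_{m,d}}=\frac{d(d+2)}{(m+1)(m-d-1)}.$$

Thus $\mathsf h(Y)-\mathsf h(V)\ge\mathsf h(V')-\mathsf h(Z)-O(\epsilon d^2/m)$. Applying (6) to $V'$ proves (7).

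**Step 4 (conclusion).** Substituting (6) and (7) into (2) gives

$$\mathcal G^{\rm all}=\frac{d(d+1)}{4m}(1+O(\epsilon))-\frac{d(4d^2+9d+8)}{12n^2}(1+O(\epsilon)).$$

This expansion and the one in Step 1 change sign at the stated budgets. Those budgets exceed $n$ when $C_0$ is large, and monotonicity handles $m<n$. ∎

## D PROOF OF THEOREM 2

We begin with identities that are also used in §E. In a regular minimal exponential family, $\mu$ is a diffeomorphism onto an open convex set, and

$$L(\theta,\theta'):=\mathsf{KL}(p_\theta\|p_{\theta'})=A(\theta')-A(\theta)-\mu(\theta)\cdot(\theta'-\theta).$$

**Lemma 1.** *If the truth is $\theta$ and $\mu(\theta_0)=\bar t_0$, then*

$$\Delta=L(\theta_0,\theta_1)+(\bar t_0-\mu(\theta))\cdot(\theta_1-\theta_0).\tag{8}$$

*Let $\theta$ have a Lipschitz prior density $\varpi$ with compact support in $\Theta$, and put $\sigma=\nabla\ln\varpi$. The Bayes student satisfies $\mu(\theta_1)=\mathbb E[\mu(\theta)\mid X_1]$, and*

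$$\mathbb E[\bar t_0-\mu(\theta)\mid X_0,X_1]=-\tfrac1n\mathbb E[\sigma(\theta)\mid X_0,X_1].\tag{9}$$

*Proof.* The first two claims follow from the formula for $L$. The posterior given $(X_0,X_1)$ is proportional to $\varpi(\theta)e^{n(\theta\cdot\bar t_0-A(\theta))}$. Its gradient integrates to zero, which is (9). ∎

For Gaussians, take $\theta=\Omega=\Sigma^{-1}$ and $t(x)=-xx^\top/2$, with the trace inner product. Then $p=d(d+1)/2$. The Hessian of $A$ at $\Omega$ is the quadratic form

$$\|H\|_\Omega^2:=\tfrac12\operatorname{tr}(\Omega^{-1}H\Omega^{-1}H).$$

We write $\Sigma$ for the truth, $\Omega_0=\Sigma_0^{-1}$, $\ell=\ln\kappa$ and $\delta=d^3/n^2$. Note that $m/n\to\infty$ and $p/(2m)\sim\delta/(4c)$. Constants do not depend on $d,n,m$, and $\|\cdot\|$ is the operator norm.

We use the following standard bounds, uniformly over $\kappa^{-1}I\preceq\Sigma\preceq I$ (Davidson & Szarek, 2001; Muirhead, 1982).

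- For fixed $\varepsilon>0$, both $\|\Sigma_0-\Sigma\|$ and $\|S-\Sigma\|$ are at most $\varepsilon$, except with probability exponentially small in $n$.
- For fixed $r$, $\ \mathbb E\|\Sigma_0-\Sigma\|^r=O((d/n)^{r/2})$.
- Fixed moments of the norms of $\Sigma_0$, $S$ and their inverses are polynomially bounded in $n$.

By Cauchy–Schwarz, the exceptional events below therefore contribute $o(\delta)$.

### D.1 A shrinkage field and a matching prior

Write $\Omega=\sum_ie^{x_i}v_iv_i^\top$, $\ x_{ij}=x_i-x_j$ and $\partial_i=\partial/\partial x_i$. In these coordinates, Lebesgue measure is proportional to $J(x)\,dx$ times Haar measure, where $J=\prod_{i<j}|e^{x_i}-e^{x_j}|\prod_ie^{x_i}$.

For $\alpha>0$ and $\max|x_{ij}|<\pi/\alpha$, put

$$b_i:=\partial_i\ln J=\frac{d+1}2+\frac12\sum_{j\ne i}\coth\frac{x_{ij}}2,\qquad \gamma_i:=\alpha\sum_{j\ne i}\cot(\alpha x_{ij}),$$

$$w(\Omega):=2\sum_i(\gamma_i-b_i)e^{x_i}v_iv_i^\top.$$

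The singularities of $\gamma_i-b_i$ at $x_{ij}=0$ are removable.

**Lemma 2.** *Let $q(y)=\alpha^2\csc^2(\alpha y)-\frac14\operatorname{csch}^2(y/2)\ge0$. Then*

$$\operatorname{div}w+\tfrac12\|w\|_\Omega^2=-\Gamma_\alpha-\sum_{i\ne j}q(x_{ij}),\qquad\Gamma_\alpha:=\frac{d(d+1)(2d+1)}6+\frac{\alpha^2d(d^2-1)}3.\tag{10}$$

*Proof.* The field $w$ fixes the eigenvectors and moves $x_i$ at speed $2(\gamma_i-b_i)$. The left side of (10) is therefore

$$\sum_i\big[2\partial_i(\gamma_i-b_i)+2b_i(\gamma_i-b_i)+(\gamma_i-b_i)^2\big]=\sum_i(2\partial_i\gamma_i+\gamma_i^2)-\sum_i(2\partial_ib_i+b_i^2).$$

For distinct $i,j,k$, the cyclic sum of $\cot(\alpha x_{ij})\cot(\alpha x_{ik})$ is $-1$. The corresponding sum for $\coth$ is $+1$. Expanding the squares gives

$$\sum_i(2\partial_i\gamma_i+\gamma_i^2)=-\frac{\alpha^2d(d^2-1)}3-\alpha^2\sum_{i\ne j}\csc^2(\alpha x_{ij}),$$

$$\sum_i(2\partial_ib_i+b_i^2)=\frac{d(d+1)^2}4+\frac{d(d^2-1)}{12}-\frac14\sum_{i\ne j}\operatorname{csch}^2\frac{x_{ij}}2.$$

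Subtracting proves (10). Finally, $\alpha^2\csc^2(\alpha y)\ge y^{-2}\ge\frac14\operatorname{csch}^2(y/2)$. ∎

**Lemma 3.** *There is a Lipschitz, orthogonally invariant density $\varpi$ supported on $\{I\preceq\Omega\preceq\kappa I\}$ with*

$$\mathbb E\sum_i(\partial_i\ln\varpi)^2\le\Gamma_{\pi/\ell}+O(d^{5/2}).$$

*Proof.* Take $\alpha=\pi/\ell$ and $s=4\sqrt d$. For $x\in[0,\ell]^d$, define $\varpi$ by

$$\varpi J\propto\prod_{i<j}|\sin(\alpha x_{ij})|\prod_i\sin^s(\alpha x_i).$$

Each ratio $\sin(\alpha x_{ij})/(e^{x_i}-e^{x_j})$ is smooth, and the last product vanishes on the boundary. So $\varpi$, extended by zero, is Lipschitz.

With $\tau_i=\cot(\alpha x_i)$, we have $\partial_i\ln\varpi=\gamma_i-b_i+s\alpha\tau_i$. Integration by parts gives $\mathbb E\operatorname{div}w=-2\mathbb E\sum_i(\gamma_i-b_i)\partial_i\ln\varpi$, where the factors $\sin^s$ remove the boundary terms. Taking expectations in (10) and completing the square yields

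$$\mathbb E\sum_i(\partial_i\ln\varpi)^2=\Gamma_\alpha+\mathbb E\sum_{i\ne j}q(x_{ij})+s^2\alpha^2\mathbb EP_2,\qquad P_r:=\sum_i\tau_i^r.\tag{11}$$

The function $q$ is smooth at zero and satisfies $q(y)\le C+(\ell-|y|)^{-2}$ for $|y|<\ell$. Also,

$$\ell-|x_{ij}|\ge\min(x_i,\ell-x_i)\ge\sin(\alpha x_i)/\alpha.$$

Hence $\sum_{i\ne j}q(x_{ij})=O(d^2+dP_2)$.

It remains to bound $\mathbb EP_2$. The vector $\tau$ has density proportional to $\prod_{i<j}|\tau_i-\tau_j|\prod_i(1+\tau_i^2)^{-(d+1+s)/2}$. Its tails in each coordinate are $O(|\tau_i|^{-s-2})$. For cubic polynomials $f_i$, integration by parts gives

$$\mathbb E\Big[\sum_i\frac{\partial f_i}{\partial\tau_i}+\sum_{i<j}\frac{f_i-f_j}{\tau_i-\tau_j}-(d+1+s)\sum_i\frac{\tau_if_i}{1+\tau_i^2}\Big]=0.$$

The choices $f_i=\tau_i(1+\tau_i^2)$ and $f_i=P_1(1+\tau_i^2)$ yield, respectively,

$$(2s-1)\mathbb EP_2=d(d+1)+\mathbb EP_1^2,\qquad s\,\mathbb EP_1^2=d+\mathbb EP_2.$$

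Thus $\mathbb EP_2=O(d^2/s)$. The last two terms of (11) are $O(d^2+d^3/s+sd^2)=O(d^{5/2})$. ∎

### D.2 Lower bound

Draw $\Omega$ from the prior of Lemma 3. It suffices to bound the average gap of the Bayes student $\hat\Sigma=\mathbb E[\Sigma\mid X_1]$, whose spectrum lies in $[\kappa^{-1},1]$.

Fix a small $\varepsilon>0$. We have

$$\|\hat\Sigma-S\|\le\varepsilon+\mathbb E\big[\|\Sigma-S\|\mathbf 1\{\|\Sigma-S\|>\varepsilon\}\mid X_1\big].$$

By Markov's inequality, $\|\hat\Sigma-\Sigma\|\le3\varepsilon$ except with exponentially small probability.

Put $H=\hat\Sigma^{-1}-\Omega_0$. Outside the exceptional events, Taylor's theorem gives $L(\Omega_0,\hat\Sigma^{-1})\ge\frac\eta2\|H\|^2_\Omega$, with a constant $\eta=1-O(\varepsilon)$. Let $\tilde\sigma=2\Omega\sigma\Omega$, so that $\frac12\|\tilde\sigma\|_\Omega^2=\sum_i(\partial_i\ln\varpi)^2$. Applying Lemma 1, completing the square, and using Lemma 3, we get

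$$\mathbb E\Delta\ge\frac\eta2\,\mathbb E\Big\|\hat\Sigma^{-1}-\frac{\tilde\sigma}{\eta n}-\Omega_0\Big\|^2_\Omega-\frac{\Gamma_{\pi/\ell}}{\eta n^2}-o(\delta).$$

Now condition on $\Omega$. The matrix $\hat\Sigma^{-1}-\tilde\sigma/(\eta n)$ becomes a bounded estimator of $\Omega_0$ based on $X_1$. By congruence, we may take $\Omega=I$.

The van Trees inequality (Gill & Levit, 1995) bounds its mean squared Frobenius error below by $p^2/(\mathcal I_1+\mathcal I_0)$. Here $\mathcal I_1$ and $\mathcal I_0$ are the mean squared norms of the likelihood score and the prior score for $\Omega_0$. The prior is inverse Wishart, and its density vanishes at the boundary of the cone. One synthetic observation has score $\frac12(\Sigma_0-xx^\top)$. Therefore

$$\mathcal I_1=\frac m4\mathbb E\big[(\operatorname{tr}\Sigma_0)^2+\operatorname{tr}\Sigma_0^2\big]\sim\frac{mp}2,$$

$$\mathcal I_0=\frac14\mathbb E\|n\Sigma_0^2-(n+d+1)\Sigma_0\|_F^2=O(nd^2)=o(mp).$$

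Since $\|\cdot\|_I^2=\frac12\|\cdot\|_F^2$, we obtain

$$\mathbb E\Delta\ge\frac{\eta p}{2m}-\frac{\Gamma_{\pi/\ell}}{\eta n^2}-o(\delta).$$

Divide by $\delta$, take the limit, and let $\varepsilon\downarrow0$.

### D.3 Upper bound

Fix $\alpha<\pi/\ell$ and $\ell'\in(\ell,\pi/\alpha)$. Let $k$ be smooth and compactly supported, with $k(y)=2\alpha\cot(\alpha y)-\coth(y/2)$ for $|y|\le\ell'$. In particular, $k(0)=0$. Define $w$ on all positive definite matrices, and the student, by

$$w(\Omega)=\sum_i\Big[\sum_jk(x_{ij})-d-1\Big]e^{x_i}v_iv_i^\top,\qquad\hat\Sigma^{-1}:=S^{-1}+\frac1nw(S^{-1}).\tag{12}$$

This $w$ agrees with the earlier field when $\max|x_{ij}|\le\ell'$. The student is positive definite once $n/d$ is large. It is scale equivariant, so we may assume $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Step 1 (regularity).** Let $\Pi$ clip eigenvalues to $[1/(2\kappa),2]$, and put $f(S)=w(\Pi(S)^{-1})$. Then $\|f\|=O(d)$. We claim that $f$ is $O(d)$-Lipschitz in Frobenius norm.

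Write $w(\Omega)=g_\Omega(\Omega)$, where $g_\Omega(\lambda)=\lambda[\sum_jk(\ln\lambda-x_j)-d-1]$. On $[1/2,2\kappa]$ this scalar function is $O(d)$-Lipschitz, so its matrix extension is $O(d)$-Lipschitz in Frobenius norm. By the Hoffman–Wielandt inequality, $\sup|g_\Omega-g_{\Omega'}|=O(\sqrt d)\|\Omega-\Omega'\|_F$ on this interval. Together these prove the claim.

Fix a small $\varepsilon>0$, and let $\mathcal E$ be the event that $\|\Sigma_0-\Sigma\|$ and $\|S-\Sigma\|$ are at most $\varepsilon$. On $\mathcal E$, clipping is inactive and (10) holds at $\Omega_0$. Also on $\mathcal E$, the increment $\hat\Sigma^{-1}-\Omega_0$ equals

$$H:=D+\tfrac1nf(\Sigma_0)+R,\qquad D:=S^{-1}-\Omega_0,\quad R:=\tfrac1n\big(f(S)-f(\Sigma_0)\big).$$

The first two inverse-Wishart moments and the Lipschitz bound give

$$\mathbb E[D\mid\Sigma_0]=\frac{d+1}{m-d-1}\Omega_0,\qquad\mathbb E\|D\|_{\Omega_0}^2\sim\frac pm,\qquad\mathbb E\|R\|_F^2=O\Big(\frac{d^4}{n^2m}\Big).$$

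**Step 2 (first term of (8)).** On $\mathcal E$, we have $L(\Omega_0,\Omega_0+H)\le\frac{1+O(\varepsilon)}2\|H\|^2_{\Omega_0}$. The cross term between $D$ and $f(\Sigma_0)/n$ has mean $O(d^3/(mn))=o(\delta)$. The terms involving $R$ are $o(\delta)$ by Cauchy–Schwarz. Hence

$$\mathbb EL(\Omega_0,\hat\Sigma^{-1})\le\frac p{2m}+\frac1{2n^2}\mathbb E\big[\mathbf 1_{\mathcal E}\|w(\Omega_0)\|^2_{\Omega_0}\big]+O(\varepsilon\delta)+o(\delta).\tag{13}$$

**Step 3 (second term of (8)).** On $\mathcal E$ this term is $\frac12\langle\Sigma-\Sigma_0,H\rangle$. In expectation, $D$ contributes $O(d^3/(mn))$. Since $\mathbb E\|\Sigma-\Sigma_0\|_F^2=O(d^2/n)$, the remainder $R$ contributes $O(\delta\sqrt{n/m})$. Both are $o(\delta)$.

For the remaining part, Gaussian integration by parts in the real observations gives

$$\mathbb E\langle\Sigma_0-\Sigma,f(\Sigma_0)\rangle=\frac1n\mathbb E\operatorname{Tr}\big(B\mapsto f'(\Sigma_0)[\Sigma B\Sigma_0+\Sigma_0B\Sigma]\big).$$

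Here $\operatorname{Tr}$ is the trace on the $p$-dimensional space of symmetric matrices. Replacing $\Sigma$ by $\Sigma_0$ changes the expected trace by $O(pd\sqrt{d/n})=o(d^3)$. On $\mathcal E$, the chain rule gives $f'(\Sigma_0)[\Sigma_0B\Sigma_0]=-w'(\Omega_0)[B]$. Thus

$$\tfrac12\mathbb E\langle\Sigma-\Sigma_0,H\rangle=\frac1{n^2}\mathbb E[\mathbf 1_{\mathcal E}\operatorname{div}w(\Omega_0)]+o(\delta).\tag{14}$$

Adding (13) and (14) and applying Lemma 2 gives, uniformly in $\Sigma$,

$$\mathbb E\Delta\le\frac p{2m}-\frac{\Gamma_\alpha}{n^2}+O(\varepsilon\delta)+o(\delta).$$

Divide by $\delta$, take the limit, and then let $\varepsilon\downarrow0$ and $\alpha\uparrow\pi/\ell$. Since $\Gamma_\alpha\sim d^3(1+\alpha^2)/3$, this matches §D.2. Monotonicity in $m$ gives the boundary. ∎

## E PROOF OF THEOREM 3

Fix $c>0$ and a support point $t_*$ of $t$. By minimality, $\mathbb H$ spans $\mathbb R^p$, so $\mathbb R^p/\mathbb H$ is compact. Let $\varphi_\theta$ be the density of $\xi\sim\mathcal N(0,F(\theta)/c)$, and let $dh$ be Haar measure on $\mathbb H$. Then $\mathbb E[\xi\mid\xi\bmod\mathbb H]=g_\theta(\xi)$, where

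$$g_\theta(y)=-\frac{F(\theta)}c\nabla_y\ln\int_{\mathbb H}\varphi_\theta(y+h)\,dh.\tag{15}$$

This function is smooth in $(\theta,c,y)$ and $\mathbb H$-periodic in $y$. It and each of its derivatives are therefore bounded on $K\times\mathbb R^p$. Also $\mathbb Eg_\theta(\xi)=0$, and $v_c(\theta)$ is smooth.

**Lemma 4.** *Let $R_k=t_1+\dots+t_k$, where the $t_j$ are i.i.d. copies of $t(x)$ under $p_\theta$, independent of $\xi$. Then $\mathbb E[\xi\mid\xi+R_k]\to g_\theta(\xi)$ in $L^2$.*

*Proof.* The $\sigma$-fields generated by $(\xi+R_k,t_{k+1},t_{k+2},\dots)$ decrease in $k$. By reverse martingale convergence, $G_k(\xi+R_k):=\mathbb E[\xi\mid\xi+R_k]$ converges almost surely and in $L^2$ to some $W$.

For fixed $y$, the coordinatewise upper limit of $G_k(y+R_k)$ is invariant under finite permutations of the $t_j$. By the Hewitt–Savage zero–one law, it is almost surely constant. Hence $W=a(\xi)$ for a locally integrable function $a$. The same argument applied to $t_2,t_3,\dots$ gives $W=b(\xi+t_1)$ for some function $b$.

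So for almost every value $t$ of $t_1$, we have $a(y)=b(y+t)$ for Lebesgue-almost every $y$. Differences of such values are periods of $a$ in $L^1_{\rm loc}$. The periods form a closed group, which must therefore contain $\mathbb H$. Thus $W$ is almost surely a function of $\xi\bmod\mathbb H$.

Conversely, $R_k-kt_*\in\mathbb H$, so each $\xi+R_k$ determines $\xi\bmod\mathbb H$. The tower property now gives $W=g_\theta(\xi)$. ∎

In §§E.1–E.2, take $m=\lceil cn^2\rceil$. Chernoff's bound makes deviations of $\bar t_0$ of any fixed size exponentially unlikely, uniformly over $\theta\in K$.

### E.1 Upper bound in statement 1

Let $\mathcal D'$ be a slight dilation of $\mathcal D$ about an interior point, with $\overline{\mathcal D'}\subset\operatorname{int}K$. Let $\Lambda'$ be the analogue of $\Lambda(c)$ on $\mathcal D'$. A change of variables shows that $\Lambda'\to\Lambda(c)$ as the dilation factor tends to one.

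The principal Dirichlet eigenfunction $u$ is smooth and positive in $\mathcal D'$, and solves

$$2\operatorname{div}(F^{-1}\nabla u)+\tfrac12v_cu=\Lambda'u.$$

Choose a smooth, compactly supported field $w$ equal to $2F^{-1}\nabla\ln u$ near $\overline{\mathcal D}$. Then

$$\operatorname{div}w+\tfrac12|w|_F^2+\tfrac12v_c=\Lambda'\quad\text{on }\overline{\mathcal D}.\tag{16}$$

Let $\bar t_1$ be the average of $t$ over $X_1$. If $\bar t_1\in\mu(K)$, put $\tilde\theta=\mu^{-1}(\bar t_1)$ and output

$$\theta_1=\tilde\theta+\frac1n\Big[w(\tilde\theta)-F(\tilde\theta)^{-1}g_{\tilde\theta}(n\bar t_1-nt_*)\Big].$$

Otherwise, output a fixed point of $\mathcal D$. For large $n$, all outputs lie in one compact subset of $\Theta$. We may therefore discard the exponentially unlikely event $\bar t_0\notin\mu(\mathcal D')$.

Condition on $X_0$ and put $\xi_n=n(\bar t_1-\bar t_0)$. This vector is centered, has covariance $(c^{-1}+O(n^{-2}))F(\theta_0)$, and has bounded moments of every fixed order. Since $n\bar t_0-nt_*\in\mathbb H$, the argument of $g$ above is congruent to $\xi_n$. Taylor's theorem gives

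$$n(\theta_1-\theta_0)=w(\theta_0)+F(\theta_0)^{-1}\big(\xi_n-g_{\theta_0}(\xi_n)\big)+O\big((1+|\xi_n|^2)/n\big).$$

This also holds when $\bar t_1\notin\mu(K)$, since then $|\xi_n|$ is at least a constant times $n$.

The function $g$ has bounded derivatives. Replacing the $m$ summands of $\xi_n$ one at a time by Gaussians therefore gives $\mathbb E[g_{\theta_0}(\xi_n)\mid X_0]=O(m(n/m)^3)=O(1/n)$. Together with the central limit theorem and the moment bounds, this yields, uniformly,

$$\mathbb E[n(\theta_1-\theta_0)\mid X_0]=w(\theta_0)+O(1/n),$$

$$n^2\mathbb E[L(\theta_0,\theta_1)\mid X_0]=\tfrac12\big(|w|_F^2+v_c\big)(\theta_0)+o(1).$$

Expanding $w\circ\mu^{-1}$ and using $\operatorname{Cov}(\bar t_0)=F(\theta)/n$ gives

$$n\,\mathbb E[(\bar t_0-\mu(\theta))\cdot w(\theta_0)]=\operatorname{div}w(\theta)+o(1).$$

By (8) and (16), $n^2\mathbb E\Delta\le\Lambda'+o(1)$ uniformly on $\mathcal D$. Letting $\mathcal D'$ shrink proves $\limsup n^2\mathcal G_{\mathcal D}\le\Lambda(c)$.

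### E.2 Lower bound in statement 1

Take a prior $\varpi=u^2$ with $u\in C_c^\infty(\mathcal D)$ and $\int u^2=1$, and use its Bayes student. By Lemma 1, the outputs lie in a fixed compact subset of $\Theta$. Let $\mathcal E=\{\bar t_0\in\mu(K)\}$. By Assumption 2 and Cauchy–Schwarz, the contribution of $\mathcal E^c$ is exponentially small.

**Step 1 (reduction to a fixed truth).** Lemma 1 gives $n^2\mathbb E\Delta=\mathbb E[\mathbf 1_{\mathcal E}W_n]+o(1)$, where

$$W_n:=n^2L(\theta_0,\theta_1)-n\sigma(\theta)\cdot(\theta_1-\theta_0).$$

Put $z=n(\mu(\theta_1)-\bar t_0)$. On $\mathcal E$, compactness gives positive constants with

$$W_n\ge c_0|z|^2-C|\sigma||z|\ge-C'|\sigma|^2.\tag{17}$$

The last bound is integrable under the prior, so Fatou's lemma applies in $\theta$.

Fix $\theta$ with $u(\theta)\ne0$, and write $|\cdot|_*=|\cdot|_{F(\theta)^{-1}}$. Fix $B>0$. On $\mathcal E\cap\{|\theta_0-\theta|\le n^{-1/3}\}$, whose probability tends to one, we have uniformly

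$$W_n\ge\tfrac12\min\{4B^2,|z-\sigma|_*^2\}-\tfrac12|\sigma|_*^2-o(1).\tag{18}$$

For large $|z|$ this follows from (17), and for bounded $z$ it is a Taylor expansion.

**Step 2 (revealing all but $k$ real samples).** Fix $k$ and write $n\bar t_0=S'+R_k$, where $R_k$ sums the last $k$ sufficient statistics. Let $P_k$ be the law of $R_k$. Then

$$z-\sigma=e-R_k,\qquad e:=n\mu(\theta_1)-S'-\sigma.$$

Given $S'$, the vector $e$ is an estimator of $R_k$ based on $X_1$. We condition on a sequence of values with $S'/n\to\mu(\theta)$. The strong law and Fatou's lemma will remove this conditioning.

For $|r|_*\le B$ and large $n$, the value $R_k=r$ produces the teacher $\vartheta_r=\mu^{-1}((S'+r)/n)$. Put $y=n\bar t_1-S'$. The log-likelihood ratio of $X_1$ under $\vartheta_r$ against $\vartheta_0$ is

$$\frac mn(\vartheta_r-\vartheta_0)\cdot y-mL(\vartheta_0,\vartheta_r)=\ln\mathcal R_r(y)+o(1+|y|),$$

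uniformly in $|r|_*\le B$, where

$$\mathcal R_r(y):=\exp\big(c\,r^\top F(\theta)^{-1}y-\tfrac c2|r|_*^2\big).$$

This is the likelihood ratio of $r+\xi$ against $\xi$. Under $\vartheta_0$, the vector $y$ converges in law to $\xi$.

Define the continuous, nonnegative function

$$\Phi_B(y):=\inf_a\int_{|r|_*\le B}|a-r|_*^2\,\mathcal R_r(y)\,P_k(dr).$$

If $a$ is the projection of $e$ onto the ball $\{|r|_*\le B\}$, then $\min\{4B^2,|e-r|_*^2\}\ge|a-r|_*^2$ on that ball. Change measure to $\vartheta_0$, restrict $y$ to a bounded set, pass to the limit, and then enlarge that set. This gives

$$\liminf_n\mathbb E_\theta\min\{4B^2,|z-\sigma|_*^2\}\ge\mathbb E\Phi_B(\xi).$$

As $B\to\infty$, the right side increases to the minimum mean squared error for estimating $R_k$ from $R_k+\xi$. That equals the error for estimating $\xi$ from the same sum. By Lemma 4, it tends to $v_c(\theta)$ as $k\to\infty$.

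**Step 3 (integration).** By (17), (18) and Step 2,

$$\liminf_nn^2\mathcal G_{\mathcal D}\ge\frac12\int\big(v_c-|\sigma|^2_{F^{-1}}\big)u^2d\theta=\int\Big(\tfrac12v_cu^2-2|\nabla u|^2_{F^{-1}}\Big)d\theta.$$

Taking the supremum over $u$ completes statement 1.

### E.3 Statements 2 and 3

Since $g_\theta$ is bounded and $\xi$ is not, $v_c>0$. Orthogonality of conditional expectation gives

$$v_c(\theta)=\frac pc-\mathbb E|g_\theta(\xi)|^2_{F(\theta)^{-1}}\le\frac pc.\tag{19}$$

For two independent Gaussian noises, their two residues modulo $\mathbb H$ determine the residue of their sum. Revealing both residues can only reduce the error in estimating the sum. Hence $v_c$ is superadditive as a function of $1/c$.

By positivity and continuity, $v_c$ therefore decreases strictly in $c$ and tends to infinity as $c\downarrow0$, uniformly on $\overline{\mathcal D}$. It follows that $\Lambda$ is continuous and strictly decreasing, with limits $+\infty$ and $-2\lambda_{\mathcal D}<0$. It has a unique zero $c_*$. Statement 1 and monotonicity in $m$ give $N^*_{\mathcal D}\sim c_*n^2$.

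If $\mathbb H=\mathbb R^p$, then $g_\theta=0$ and $\Lambda(c)=p/(2c)-2\lambda_{\mathcal D}$. So $c_*=p/(4\lambda_{\mathcal D})$.

Otherwise, $\mathbb R^p/\mathbb H$ is a nontrivial torus. All Fourier coefficients of a wrapped Gaussian are nonzero, so the integral in (15) is nonconstant and $g_\theta\not\equiv0$. The inequality in (19) is then strict, uniformly on $\overline{\mathcal D}$. Hence $\Lambda(c)<p/(2c)-2\lambda_{\mathcal D}$, and $c_*<p/(4\lambda_{\mathcal D})$. ∎
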